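# Beyond Degrees of Freedom: Locating the Local Minima of Quantum Neural Networks With Gaussian Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wishart process theory of quantum neural networks (QNNs) proposes that poor local minima disappear at a parameter count set by the *degrees of freedom* of the observable. We determine how far this criterion extends for QNNs whose generators are independent Gaussian elements of a product of classical compact Lie algebras. We assume that the number of parameters $p$ is proportional to the Hilbert space dimension, the angles are polynomially bounded, the input has bounded rank, and the observable has a limiting spectrum and a non-isolated ground energy.

We give an explicit function $\Lambda$ of the output state whose sign locates the local minima. With high probability, at least $p^{(1/2-o(1))p}$ strict local minima have output near any prescribed state with $\Lambda\ge\epsilon$, and no local minimum has $\Lambda\le-\epsilon$. This yields the exact overparameterization threshold. It agrees with the degrees-of-freedom prediction only for one sector, a pure input, and a limiting spectrum with one nonzero level, and it can exceed that prediction by any factor. For a pure input in one sector, at a fraction $\gamma$ of the threshold, the worst local minimum closes a fraction $\gamma$ of the gap between the mean and ground energies for lattice Hamiltonians, and a fraction $\sqrt\gamma$ for the Gaussian unitary ensemble.

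## 1 Introduction

### 1.1 Motivation

Random high-dimensional landscapes often confine their local minima to a sharply defined region. For pure spherical spin glasses, this region was found by a first-moment calculation (Auffinger et al., 2013) and confirmed for typical instances by a second-moment calculation (Subag, 2017). A similar description for quantum neural networks (QNNs) would tell us which states can trap a local optimizer, and how many parameters remove the traps.

Anschuetz (2025) proposed such a description for losses $\ell(\theta)=\operatorname{Tr}(O\,U(\theta)\rho\,U(\theta)^\dagger)$. There a network splits into real, complex, and quaternionic sectors $\alpha$, with $\beta_\alpha=1,2,4$ respectively. After the ground energy is shifted to zero, the criterion for the absence of poor local minima is

$$p\ \ge\ \max_\alpha\beta_\alpha r_\alpha,\qquad r_\alpha=\frac{\operatorname{Tr}(O^\alpha)^2}{\operatorname{Tr}((O^\alpha)^2)},\tag{1}$$

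where $r_\alpha$ is called the degrees of freedom. Below this threshold, the local minima of a sector are predicted to follow a narrow gamma law centered at its mean eigenvalue.

Although Eq. (1) is proposed for general QNNs, its derivation assumes generators of rank one or two, an input that is pure in each sector, and a spectrum concentrated around its mean. It also counts local minima only in expectation. Appendices C.3 and F of that paper ask whether such counts describe typical networks, and whether a broad spectrum, such as that of the Gaussian unitary ensemble (GUE), gives better local minima.

The closest other works are Anschuetz (2022) and Anschuetz & Kiani (2022). They compute expected counts for a surrogate Wishart random field, and find a band of local minima governed by a single spectral parameter. Michálek et al. (2026) evaluate those counts numerically at finite size. Exponentially many traps have been constructed using tailored data sets (You & Wu, 2021) and particular shallow circuits (Huang et al., 2024). On the overparameterized side, Kiani et al. (2020) observed a transition numerically, Larocca et al. (2023) related it to the rank of the Fisher information, and You et al. (2022) proved convergence for sufficiently many parameters. To our knowledge, no previous result locates the local minima of a typical deep circuit below the transition.

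### 1.2 Contributions

We locate them for networks with Gaussian generators, under Assumption 1 below. We prove a lower bound showing that traps occur near every state where an explicit function $\Lambda$ is positive (Theorem 3). A matching bound excludes them where $\Lambda$ is negative (Theorem 4). Both hold with high probability for the circuit itself.

It follows that the threshold in Eq. (1) must be replaced in this model by

$$p_c=N\sum_\alpha\beta_\alpha\operatorname{rank}(\rho^\alpha)\,\mu_\alpha((0,1]),\tag{2}$$

where $N\mu_\alpha$ is the asymptotic eigenvalue count of $O^\alpha$. Eq. (1) is always asymptotically necessary, but no constant multiple of it is sufficient for all observables. Below the threshold, we compute the range of losses at local minima for inputs proportional to a projector. Table 1 gives three examples.

| Observable | $\lim r/N$ | Highest local minimum, in units of the mean eigenvalue |
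|---|---|---|
| Finite-range lattice Hamiltonian | $1$ | $1-\gamma$ |
| GUE | $4/5$ | $1-\sqrt\gamma$ |
| Projector with a small kernel | $1$ | $\cos^2\big(\sqrt{\gamma(1-\gamma)}+\arcsin\sqrt\gamma\big)$ |

**Table 1: Highest local minima.** There is one sector, the input is pure, and $\gamma=\lim p/(\beta N)\in(0,1)$. The global minimum tends to zero in each case. Section 4 gives the precise conditions.

Our generators do not have rank one or two, so these results do not contradict the formal theorems of Anschuetz (2025). They limit how far those theorems can be generalized. In particular, the gamma law fails for Gaussian generators even when the spectrum is concentrated, because no local minimum lies near the mean.

## 2 Preliminaries

### 2.1 Quantum Neural Networks

Fix finitely many sectors $\alpha$. Sector $\alpha$ is the space $\mathbb F_\alpha^{N_\alpha}$, where $\mathbb F_\alpha$ is $\mathbb R$, $\mathbb C$, or $\mathbb H$, with group $G_\alpha=\mathrm{SO}(N_\alpha)$, $\mathrm{SU}(N_\alpha)$, or $\mathrm{Sp}(N_\alpha)$. All operators are block diagonal. Ranks and multiplicities are counted over $\mathbb F_\alpha$, and $\operatorname{Tr}$ is the real part of the trace, summed over sectors.

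Let $\mathfrak g$ be the Lie algebra of $G=\prod_\alpha G_\alpha$, with Euclidean norm $|X|^2=N\operatorname{Tr}(X^\dagger X)$. Let $A_1,\dots,A_p$ be independent standard Gaussian vectors in $\mathfrak g$. These are Haar-rotated generators with operator norm of order one. Let $h\in G$ be independent and Haar distributed. The network is

$$U(\theta)=e^{\theta_1A_1}\cdots e^{\theta_pA_p}h,\qquad\varrho(\theta)=U(\theta)\rho\,U(\theta)^\dagger,\qquad\ell(\theta)=\operatorname{Tr}(O\varrho(\theta)).$$

A *state* means an element of the $G$-orbit of $\rho$. We consider the local minima of $\ell:\mathbb R^p\to\mathbb R$ that lie in $\mathcal B=[-N^{c_0},N^{c_0}]^p$, for any fixed $c_0\ge0$.

**Assumption 1 (Asymptotic regime).** The operators $\rho$ and $O$ are deterministic, and as $N\to\infty$:

1. $p/N\to\tau\in(0,\infty)$.
2. $\rho\succeq0$ has trace one. Each $\rho^\alpha$ has rank $k_\alpha\ge1$, and its nonzero eigenvalues do not depend on $N$. We write $k=\sum_\alpha k_\alpha$.
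3. $0\preceq O\preceq I$, and $N^{-1}\sum_i\delta_{\lambda_i(O^\alpha)}$ converges weakly to a finite measure $\mu_\alpha$ with $\mu_\alpha((0,1])>0$. In particular, $N_\alpha=\Theta(N)$.
4. The $\lceil\log^6N\rceil$-th smallest eigenvalue of each $O^\alpha$ tends to zero.

The last condition is what we mean by a non-isolated ground energy. We write w.h.p. for "with probability tending to one."

### 2.2 The Stability Function

**Definition 2 (Stability function).** For a state $\varrho$, a sector $\alpha$, and $\lambda\ge0$, put

$$P^\alpha_\lambda=\tfrac12\{\lambda-O^\alpha,\varrho^\alpha\},\qquad\Omega^\alpha=\tfrac12[O^\alpha,\varrho^\alpha],\qquad J^\alpha_\lambda(s)=\det\Big(\cosh s\Omega^\alpha+\frac{\sinh s\Omega^\alpha}{\Omega^\alpha}P^\alpha_\lambda\Big).$$

The determinant is that of a real-linear map, and the quotient is defined by its power series. Let $s_*\in(0,\infty]$ be the first positive zero of $\prod_\alpha J_0^\alpha$, and define

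$$q(s)=\sum_\alpha\int\partial_s\log J^\alpha_\lambda(s)\,d\mu_\alpha(\lambda),\qquad\Lambda(\varrho)=\sup_{0<s<s_*}\Big(q(s)-\frac\tau s\Big).\tag{3}$$

Both $P_\lambda^\alpha$ and $\Omega^\alpha$ are supported on $\operatorname{ran}\varrho^\alpha+O^\alpha\operatorname{ran}\varrho^\alpha$, so the determinants have bounded size. For a pure state in one sector, with energy $\ell$ and energy variance $\sigma^2$,

$$J_\lambda(s)=\Big(\cos\sigma s+(\lambda-\ell)\frac{\sin\sigma s}{\sigma}\Big)^\beta.\tag{4}$$

## 3 The Stability Function Locates the Local Minima

Our first result constructs traps.

**Theorem 3 (Every stable state is a trap).** Under Assumption 1, let $\varrho_N$ be a deterministic sequence of states with $\liminf\Lambda(\varrho_N)>0$, and fix $\epsilon>0$. Then w.h.p. there are at least $p^{(1/2-o(1))p}$ strict local minima $\theta\in[-1,1]^p$ satisfying

$$\|\varrho(\theta)-\varrho_N\|\le\epsilon,\qquad\lambda_{\min}(\nabla^2\ell(\theta))\ge\Lambda(\varrho_N)-\epsilon.$$

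Assumption 1 alone also implies that $\min_{[-1,1]^p}\ell\to0$ in probability.

The proof uses a vanishing fraction of the angles to steer the output to $\varrho_N$ and to make the gradient small. A second-moment argument shows that suitable angles exist, and a first-moment argument shows that selecting them does not spoil the Hessian. This is a form of the planting method of Achlioptas & Coja-Oghlan (2008). The mixing estimate behind it uses path coupling on a compact group, following Oliveira (2009).

Our second result shows that the construction finds the whole trap region, up to its boundary.

**Theorem 4 (There are no other traps).** Under Assumption 1, for each fixed $\epsilon>0$, w.h.p.

$$\lambda_{\min}(\nabla^2\ell(\theta))\le\Lambda(\varrho(\theta))+\epsilon\qquad\text{simultaneously for all }\theta\in\mathcal B.$$

Both theorems rest on identifying $\Lambda$ as the lower spectral edge of a random Hessian. When $[O,\varrho]=0$, that Hessian is a weighted sample covariance matrix, and Eq. (3) reduces to the classical edge formula (Marčenko & Pastur, 1967; Silverstein & Choi, 1995). Otherwise the order of the gates adds a triangular term. We handle it by showing that eliminating one gate commutes, up to a rotation, with a matrix Riccati flow.

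We then apply the barrier method of Batson et al. (2012) and Srivastava & Vershynin (2013), with regularizing shifts of the kind introduced by Chafaï & Tikhomirov (2018). Full proofs are in Appendices C–E.

## 4 Consequences for Landscape Theory

Assumption 1 holds throughout this section. The proofs are in Appendix B.

### 4.1 The Overparameterization Threshold

**Corollary 5 (Exact threshold).** Let $\tau_c=\sum_\alpha\beta_\alpha k_\alpha\,\mu_\alpha((0,1])$.

1. If $\tau<\tau_c$, there is $\delta>0$ such that w.h.p. $\mathcal B$ contains at least $p^{(1/2-o(1))p}$ strict local minima of loss at least $\delta$.
2. If $\tau>\tau_c$, then for every $\delta>0$, w.h.p. all local minima in $\mathcal B$ have loss at most $\delta$.

By the Cauchy–Schwarz inequality,

$$\lim\frac{r_\alpha}N=\frac{(\int\lambda\,d\mu_\alpha)^2}{\int\lambda^2\,d\mu_\alpha}\le\mu_\alpha((0,1]),$$

with equality exactly when $\mu_\alpha$ restricted to $(0,1]$ is a single atom. So Eq. (1) gives the true threshold precisely when there is one sector, the input is pure, and the limiting spectrum has one nonzero level. In every other case it is too small.

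### 4.2 The Highest Local Minimum

For a probability measure $\mu$ on $[0,1]$, define

$$g_\mu(w)=\int\frac{d\mu(\lambda)}{\lambda+w},\qquad L_\mu(\gamma)=\sup_{w>0}\Big(\frac{1-\gamma}{g_\mu(w)}-w\Big).$$

**Corollary 6 (Losses at local minima).** Suppose all sectors have $N_\alpha=N$, the same $\beta$, and the same $\mu$. Suppose $k\rho$ is a projector and the spectrum of each $O^\alpha$ becomes dense in $[0,1]$. If $\gamma=\tau/(\beta k)<\mu((0,1])$, then the set of losses at local minima in $\mathcal B$ converges in probability, in Hausdorff distance, to $[0,L_\mu(\gamma)]$.

Write $\bar o$ for the mean of $\mu$. We give three applications.

**Lattice Hamiltonians.** Take a finite-range Hamiltonian with bounded terms on a cube of $n$ qubits in a lattice of fixed dimension. Suppose its spectral width is of order $n$. Rescale its spectrum to span $[0,1]$, and suppose the mean converges to $\bar o>0$. Then $L_\mu(\gamma)=(1-\gamma)\bar o$.

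**The GUE.** For a GUE observable rescaled in the same way, $L_\mu(\gamma)=(1-\sqrt\gamma)\bar o$. A broad spectrum therefore does improve the worst local minimum in this model, as Anschuetz (2025) suggested it might. However, the improvement vanishes as $\gamma\to0$, and the threshold does not move. At $p=\beta r$, a pure input still has traps at more than $10\%$ of the mean loss.

**No multiple of the degrees of freedom suffices.** Fix $M\ge1$ and $\epsilon>0$. There is a sequence of observables such that, with one sector, a pure input, and $p\sim M\beta r$, there are w.h.p. local minima of loss at least $(1-\epsilon)\bar o$. Such a trap is barely better than a random initialization, although the global minimum tends to zero.

### 4.3 Traps Away From Eigenstates

The traps used for Corollary 6 lie near eigenstates of $O$. Related second-order traps at eigenstates are known in quantum control (Pechen & Tannor, 2011). If the spectrum has a gap, the highest traps can have nonzero energy variance, and the commutator in Definition 2 matters.

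**Corollary 7 (Projector losses).** Take one sector of dimension $N$ and a pure input. Let $O$ be a projector whose kernel has dimension at least $\log^6N$ and at most $o(N)$. If $\gamma=\tau/\beta<1$, then the set of losses at local minima in $\mathcal B$ converges, in the sense of Corollary 6, to

$$[0,\cos^2\varphi_\gamma],\qquad\varphi_\gamma=\sqrt{\gamma(1-\gamma)}+\arcsin\sqrt\gamma.$$

## 5 Conclusion

In the model studied here, two moments of the observable determine neither the overparameterization threshold nor the losses at local minima. The stability function determines both. Its predictions hold for typical networks, including those with mixed inputs and parameters shared among sectors.

Our proofs do not cover Pauli or rank-one generators, inputs of growing rank, or isolated ground energies. They do not decide states on the boundary $\Lambda=0$, and they do not say which trap a given optimizer reaches.

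### Reproducibility Statement

Appendix A fixes notation and proves the basic identities. Appendix B proves the consequences in Section 4. Appendix C proves the main theorems, using the spectral edge computed in Appendix D and two lemmas from Appendix E. No claim relies on numerical computation.

## A Preliminaries for the Proofs

### A.1 Notation and Standard Inequalities

Constants $c,C>0$ are independent of $N$ and may change between lines. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The symbols $\operatorname{tr}$ and $^\top$ refer to real-linear maps and their complexifications, and $\mathbb C^-$ is the open lower half-plane. We use the following facts (Vershynin, 2018; Meckes, 2019; Anderson, 1955).

- **Gaussian concentration.** An $L$-Lipschitz function of a standard Gaussian vector differs from its median by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$. If a function is Lipschitz only on a subset, we apply this to a Lipschitz extension and add the probability of the complement.
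- **Gaussian matrix norms.** If $M$ is one of the $A_j$, or an $O(N)\times O(N)$ matrix with i.i.d. centered Gaussian columns of covariance at most $2I/N$, then $\mathbb P(\|M\|>C+t)\le2e^{-cNt^2}$.
- **Hanson–Wright.** For a standard Gaussian vector $g$ and a complex matrix $M$,
$$\mathbb P(|g^\top Mg-\operatorname{tr}M|>t)\le4\exp\big(-c\min(t^2/\|M\|_F^2,\ t/\|M\|)\big).$$
- **Haar concentration.** A function on $G$ that is $1$-Lipschitz in Frobenius norm differs from its Haar mean by more than $t$ with probability at most $2e^{-cNt^2}$.
- **Anderson's inequality.** Translating a centered Gaussian cannot increase the probability of a centered ball.

### A.2 Derivatives of the Loss

Fix $\theta$. Put $V_j=e^{\theta_1A_1}\cdots e^{\theta_jA_j}$ and $B_j=V_{j-1}A_jV_{j-1}^{-1}$. Then

$$U(\theta+x)=W(x)U(\theta),\qquad W(x)=e^{x_1B_1}\cdots e^{x_pB_p}.\tag{5}$$

By conjugation invariance, the $B_j$ are again independent standard Gaussians. Moreover, $U(\theta)$ is Haar distributed and independent of them.

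For a state $\varrho$, let $\ell_\varrho(x)=\operatorname{Tr}(OW(x)\varrho W(x)^\dagger)$, so that $\ell(\theta+x)=\ell_{\varrho(\theta)}(x)$. Its gradient and its Hessian $H$ at zero are

$$\partial_j\ell_\varrho(0)=\operatorname{Tr}([\varrho,O]B_j),\qquad H_{jl}=\operatorname{Tr}(O[B_j,[B_l,\varrho]])=2\langle OB_j\varrho-B_jO\varrho,\ B_l\rangle_F\quad(j\le l).\tag{6}$$

In each sector, choose a $2k$-dimensional space $E^\alpha$ containing $\operatorname{ran}\varrho^\alpha+O^\alpha\operatorname{ran}\varrho^\alpha$. Let $\Pi$ project onto $\bigoplus_\alpha E^\alpha$, and put $\Pi^\perp=I-\Pi$. Then $H$ depends on $B_j$ only through $B_j\Pi$, and the gradient only through $\Pi B_j\Pi$.

Let $\mathsf V$ be the real matrix whose $j$th column lists the coordinates of $\sqrt2B_j\Pi$. By Eq. (6), the upper triangle of $H=H(\mathsf V)$ is that of $\mathsf V^\top\mathcal M\mathsf V$ for a map with $\|\mathcal M\|\le2$. Hence

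$$\|H(\mathsf V)-H(\mathsf V')\|_F\le C(\|\mathsf V\|+\|\mathsf V'\|)\|\mathsf V-\mathsf V'\|_F.\tag{7}$$

Let $\mathsf U$ have columns $u_j=\sqrt2\,\Pi^\perp B_j\Pi$, and define the *reduced Hessian* $\widehat H=H(\mathsf U)$. Let $\mathfrak c$ be the orthogonal complement of $\{X\in\mathfrak g:\Pi X\Pi=0\}$. It has bounded dimension $d_0$. Write $a_j$ for the component of $B_j$ in $\mathfrak c$, and put $\Delta^2=\frac2N\sum_j|a_j|^2$. Then $\|\mathsf V-\mathsf U\|_F\le\Delta$, so

$$|\nabla\ell_\varrho(0)|\le C\Delta,\qquad\|H-\widehat H\|_F\le C(\|\mathsf U\|+\Delta)\Delta.\tag{8}$$

For fixed $\varrho$, the $u_j$ are independent $\mathcal N(0,I/N)$ vectors in a real space of dimension $O(N)$. They are independent of the $a_j$.

Diagonalize the compression $\bar O^\alpha$ of $O^\alpha$ to $(E^\alpha)^\perp$. The compressed map in Eq. (6) sends the row $y$ belonging to an eigenvalue $\lambda$ to $y(\lambda-O^\alpha)\varrho^\alpha$. On $y^\dagger$, this is multiplication by $P^\alpha_\lambda+\Omega^\alpha$. Therefore

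$$\widehat H_{jl}=\langle(P+\Omega)u_j,u_l\rangle\quad(j\le l),\qquad(P,\Omega)=\bigoplus_\alpha\ \bigoplus_{\lambda\in\operatorname{spec}\bar O^\alpha}(P^\alpha_\lambda,\Omega^\alpha)\big|_{E^\alpha}.\tag{9}$$

### A.3 A Riccati Flow

Let $P$ be any real symmetric matrix and $\Omega$ any real antisymmetric matrix of the same size. Define

$$T=\Omega\coth(s\Omega),\qquad R=(P+T)^{-1},\qquad Z=(T-\Omega)R(P+\Omega),$$

$$K=T-(T-\Omega)R(T+\Omega)=P-(P+\Omega)R(P-\Omega).\tag{10}$$

The two expressions for $K$ agree because $T\mp\Omega=R^{-1}-(P\pm\Omega)$.

The symmetric matrix $T$ has eigenvalues $\omega\cot(s\omega)$, where $\omega$ runs over the singular values of $\Omega$. The value at $\omega=0$ is $1/s$. Call $s>0$ *admissible* if $s\|\Omega\|<\pi$ and $P+T(s)\succ0$. Let $J(s)$ be the determinant of Definition 2 for the pair $(P,\Omega)$.

**Lemma 8 (Flow and elimination).**

1. We have $\partial_s\log J=\operatorname{tr}K$, $\ \partial_sK=-ZZ^\top$, and $Z=(K+\Omega)e^{-2s\Omega}$.
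2. The zeros of $J$ are real. The admissible $s$ are exactly those before its first positive zero, and for them $K\preceq P$ and $K\preceq T\preceq I/s$.
3. $K$ is holomorphic and bounded on a disc about zero, with $K(0)=P$. The radius and the bound depend only on bounds for $\|P\|$ and $\|\Omega\|$.
4. For $\|\Omega\|\le C$ and $s$ in a compact subset of $\mathbb C^-$, the matrices $K$ and $Z$ are bounded independently of $P$. In dimension $D$, they also satisfy $|\operatorname{tr}K|^2\le CD\operatorname{Im}\operatorname{tr}K$.
5. For a real vector $u$ and $z\in\mathbb R$, put $w=(P+\Omega)u$ and $m=u^\top Pu-z$. Replacing $P$ by $P_+=P-ww^\top/m$ replaces $K$ by
$$K_+=K-\frac{(Zu)(Zu)^\top}d,\qquad d=u^\top e^{2s\Omega}Ke^{-2s\Omega}u-z.\tag{11}$$
If $s$ is admissible and $d>0$, then $m>0$ and $s$ is admissible for $P_+$.

*Proof.* We have

$$T'=-(T-\Omega)(T+\Omega),\qquad T+\Omega=e^{2s\Omega}(T-\Omega),\qquad J=\det\frac{\sinh s\Omega}{\Omega}\,\det(P+T).$$

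Thus $\partial_s\log J=\operatorname{tr}T+\operatorname{tr}RT'=\operatorname{tr}K$. With $F=I-(T-\Omega)R$, differentiating Eq. (10) gives $K'=FT'F^\top$. Also $F(T-\Omega)=Z$ and $F(T+\Omega)=K+\Omega$. This proves part 1.

For nonreal $s$, the matrix $\operatorname{Im}T$ is definite, so $J(s)\ne0$. On $(0,\pi/\|\Omega\|)$, the matrix $T$ decreases from $+\infty$. If $\Omega\ne0$, one of its eigenvalues tends to $-\infty$ at the right endpoint. Part 2 follows from these facts and Eq. (10). Part 3 follows from $R=(I+T^{-1}P)^{-1}T^{-1}$ and $T^{-1}=O(s)$.

In part 4 we have $\operatorname{Im}T\succeq cI$, so $\|R\|\le1/c$. This bounds $K$ and $Z$. Put $Y=R(P-\Omega)$. Then $\operatorname{Im}K=Y^*(\operatorname{Im}T)Y$ and $K-\Omega=(T-\Omega)Y$, so

$$|\operatorname{tr}K|^2\le CD\|Y\|_F^2\le CD\operatorname{Im}\operatorname{tr}K.$$

For part 5, the Sherman–Morrison formula gives $R_+=R+Rww^\top R/d$ with $d=m-w^\top Rw$. This gives $K_+$. Eq. (10) with the sign of $\Omega$ reversed gives $d=u^\top[T-(T+\Omega)R(T-\Omega)]u-z$, which equals the stated expression. Finally, if $R\succ0$ and $m>w^\top Rw$, then $m>0$ and $R^{-1}-ww^\top/m\succ0$. ∎

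The update $P\mapsto P_+$ is Gaussian elimination. By Eq. (9), eliminating the first index of $\widehat H-zI$ has pivot $m$, with $u=u_1$. The Schur complement has the same form, with $P_+$ in place of $P$.

### A.4 Continuity of the Stability Function

Call the restrictions of $\varrho$ and $\Pi O\Pi$ to the spaces $E^\alpha$, written in orthonormal bases, the *data* of $\varrho$. The data determine $\Lambda$ and lie in a compact set that does not depend on $N$.

**Lemma 9 (Continuity).** The quantities $1/s_*$ and $\Lambda$ are continuous functions of the data. Moreover, $\Lambda(\varrho)$ has a modulus of continuity in operator norm that does not depend on $N$.

*Proof.* The entire function $\prod_\alpha J_0^\alpha$ has only real zeros and equals one at the origin. Hurwitz's theorem therefore gives continuity of $1/s_*$.

Since $P_\lambda^\alpha\succeq P_0^\alpha$, every $s\in(0,s_*)$ is admissible for every $\lambda\ge0$. So $q$ is nonincreasing on $[0,s_*)$, and it is jointly continuous there in $s$ and the data. For $s'<s_*$, restricting the supremum in Eq. (3) to $s\le s'$ changes it by at most $\tau(1/s'-1/s_*)$. The restricted supremum is continuous, and hence so is $\Lambda$.

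To compare two states, use spaces of dimension $4k$ containing both choices of $E^\alpha$, and apply uniform continuity on the resulting compact set. ∎

## B Proofs of the Consequences

### B.1 The Overparameterization Threshold

*Proof of Corollary 5.* Take a state supported on the lowest eigenvectors in each sector. Its limiting data satisfy $O\varrho=0$. Thus $\Omega=0$, $P_\lambda=\lambda\varrho$, and $s_*=\infty$. If $\rho_{\alpha,i}$ are the nonzero eigenvalues of $\rho^\alpha$, then

$$sq(s)=\sum_{\alpha,i}\beta_\alpha\int\frac{s\lambda\rho_{\alpha,i}}{1+s\lambda\rho_{\alpha,i}}\,d\mu_\alpha(\lambda)\longrightarrow\tau_c\qquad(s\to\infty).$$

So $\Lambda>0$ when $\tau<\tau_c$. Rotate one occupied eigenvector by a small fixed angle towards an eigenvector of $O$ whose eigenvalue is bounded away from zero. The loss is then bounded away from zero, and $\Lambda$ stays positive by Lemma 9. Theorem 3 gives part 1.

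For part 2, take any state, of loss $\ell>0$, and any $s<s_*$. The quadratic form of $P^\alpha_\lambda$ vanishes on $\ker\varrho^\alpha$. By Lemma 8(2), the corresponding $K$ has at most $\beta_\alpha k_\alpha$ positive eigenvalues, each at most $1/s$. At $\lambda=0$ we also have $\operatorname{tr}K\le\operatorname{tr}P_0^\alpha\le0$. Hence $sq(s)\le\tau_c$.

The form of $P_0=\bigoplus_\alpha P_0^\alpha$ sums to $-\ell$ over the $k$ occupied eigenvectors of $\varrho$. Since $P_0+I/s\succ0$, we get $s<k/\ell$. Thus $\Lambda\le-(\tau-\tau_c)\ell/k$, and Theorem 4 applies. ∎

### B.2 The Highest Local Minimum

*Proof of Corollary 6.* In each sector, let $Q$ be the compression of $O$ to $\operatorname{ran}\varrho$. Use a singular value decomposition to write the block of $O$ from $\operatorname{ran}\varrho$ to its complement as a square diagonal matrix $\Sigma\succeq0$. On their support,

$$kP_\lambda=\begin{pmatrix}\lambda-Q&-\Sigma/2\\-\Sigma/2&0\end{pmatrix},\qquad k\Omega=\begin{pmatrix}0&-\Sigma/2\\ \Sigma/2&0\end{pmatrix}.$$

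The two right-hand blocks of the matrix defining $J_\lambda(ks)$ are $-\sin(s\Sigma/2)$ and $\cos(s\Sigma/2)$, which commute. The block determinant formula gives

$$J_\lambda(ks)=\det\Big(\cos s\Sigma+\frac{\sin s\Sigma}\Sigma(\lambda-Q)\Big).$$

This also proves Eq. (4).

Put $T=\Sigma\cot s\Sigma\preceq I/s$ and $P=\lambda-Q$. For $ks<s_*$ we have $T-Q\succ0$, so $s\|Q\|<1$. With $R=(P+T)^{-1}$,

$$\partial_s\log J_\lambda(ks)=\operatorname{tr}[T-(T^2+\Sigma^2)R]\le\operatorname{tr}[P-PRP]\le\operatorname{tr}\frac P{1+sP}.$$

Over all sectors, the $k$ eigenvalues of $Q$ have mean $\ell$. Concavity of $x/(1+sx)$ and the substitution $1/s=\ell+w$ give

$$\frac{\Lambda(\varrho)}\beta\le\sup_{0<s<1/\ell}\Big(\int\frac{(\lambda-\ell)\,d\mu}{1+s(\lambda-\ell)}-\frac\gamma s\Big)=\sup_{w>0}\ (\ell+w)g_\mu(w)\Big(\frac{1-\gamma}{g_\mu(w)}-w-\ell\Big).$$

Since $(\ell+w)g_\mu(w)\ge\ell$, this is at most $-\ell(\ell-L_\mu(\gamma))$ when $\ell>L_\mu(\gamma)$. Theorem 4 then excludes local minima above $L_\mu(\gamma)+\epsilon$.

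Equality holds when $\Sigma=0$ and $Q=\ell I$. Because the spectra become dense, such data are limits of states supported on eigenvectors. Theorem 3 therefore gives local minima near every $\ell\in(0,L_\mu(\gamma))$. This interval is nonempty because $wg_\mu(w)\to\mu(\{0\})<1-\gamma$ as $w\to0$. ∎

*Lattice Hamiltonians.* The rescaled spectral variance is $O(1/n)$, so $\mu=\delta_{\bar o}$ and $L_\mu(\gamma)=(1-\gamma)\bar o$. Deleting the terms that touch $\lceil7\log_2n\rceil$ chosen qubits changes $O$ by $o(1)$ and makes every eigenvalue at least $n^7$-fold degenerate. This verifies Assumption 1(4).

For density of the spectrum, delete the terms crossing a coordinate hyperplane, again at cost $o(1)$. Combine a ground state on one side with a highest state on the other. As the hyperplane sweeps across the cube, the resulting eigenvalue traverses $[0,1]$ in steps of size $o(1)$.

*The GUE.* The spectral assumptions hold almost surely, with $\mu$ the semicircle law on $[0,1]$. Here $g=g_\mu(w)$ ranges over $(0,4)$ and satisfies $1/g=w+\frac12-g/16$. Thus

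$$L_\mu(\gamma)=\sup_{0<g<4}\Big(\frac12-\frac g{16}-\frac\gamma g\Big)=\frac{1-\sqrt\gamma}2.$$

*Multiples of the degrees of freedom.* Take $\mu=(1-a^3)\delta_{a^2}+a^3\delta_1$, with $\lfloor\sqrt N\rfloor$ of the eigenvalues spread evenly over $[0,1]$. As $a\to0$ we have $\bar o\sim a^2$ and $\lim r/N\sim a$, so $p\sim M\beta r$ gives $\gamma\sim Ma$. Since $g_\mu(w)\le1/(a^2+w)$, we get $L_\mu(\gamma)\ge(1-\gamma)a^2$. This exceeds $(1-\epsilon)\bar o$ for small fixed $a$.

### B.3 Traps Away From Eigenstates

*Proof of Corollary 7.* Here $\mu=\delta_1$. A state of loss $\cos^2\varphi$ has $\sigma=\sin\varphi\cos\varphi$. For $0<\varphi<\pi/2$ and $u=\sigma s$, Eq. (4) gives

$$J_1=\Big(\frac{\cos(\varphi-u)}{\cos\varphi}\Big)^\beta,\qquad J_0=\Big(\frac{\sin(\varphi-u)}{\sin\varphi}\Big)^\beta,\qquad\Lambda=\beta\sigma\sup_{0<u<\varphi}\Big(\tan(\varphi-u)-\frac\gamma u\Big).$$

So $\Lambda$ has the sign of $\varphi-\min_{u>0}(u+\arctan(\gamma/u))$. The minimum is attained at $u=\sqrt{\gamma(1-\gamma)}$ and equals $\varphi_\gamma$. At $\varphi=0$ we have $\Lambda=-\tau$. Lemma 9 and Theorems 3 and 4 complete the proof. ∎

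## C Proofs of the Main Results

We use three statements that are proved in Appendices D and E. Set $\nu=(\log\log N)^2$.

**Lemma 10 (Spectral edge).** Fix $\epsilon>0$. Uniformly over states $\varrho$:

1. $\widehat H\succeq(\Lambda(\varrho)-\epsilon)I$ with probability at least $1-e^{-cN}$, for large $N$.
2. W.h.p., $\widehat H$ has at least $\log^5N$ eigenvalues below $\Lambda(\varrho)+\epsilon$.

**Lemma 11 (Mixing).** Let $m\ge N^{0.4}$, and let $B_1,\dots,B_m$ be independent standard Gaussians in $\mathfrak g$. Suppose $|\delta_j|\le N^{-0.01}$ for all $j$, and $|\delta_j|\ge N^{-0.02}$ for at least $m/2$ indices. Then $W=e^{\delta_1B_1}\cdots e^{\delta_mB_m}$ can be coupled to a Haar element $W'$ so that $\mathbb P(\|W-W'\|>N^{-10})\le e^{-m\sqrt N}$.

**Lemma 12 (Smoothness).** For a fixed unit vector $v$, with probability at least $1-e^{-\nu N}$, the first three derivatives of $x\mapsto W(x)v$ have multilinear operator norm at most $C\nu^{3/2}$ throughout the ball $|x|\le c\nu^{-1/2}$.

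### C.1 Excluding Local Minima

*Proof of Theorem 4.* Fix $\theta$ and condition on $\varrho=\varrho(\theta)$, which is independent of the $B_j$. Let $\phi$ be the Frobenius distance from $H-(\Lambda(\varrho)+\epsilon/2)I$ to the positive semidefinite cone. W.h.p. both $\Delta$ and $\|\mathsf U\|$ are $O(1)$. Eq. (8) and Lemma 10(2), applied with $\epsilon/4$, then show that w.h.p.

$$\phi\ge\frac\epsilon4\log^{5/2}N-O(1).$$

By Eq. (7), $\phi$ is a $(C\log N/\sqrt N)$-Lipschitz function of the standard Gaussians $B_j$ on the set $\|\mathsf V\|\le\log N$. The complement of that set has probability at most $e^{-cN\log^2N}$. Gaussian concentration gives

$$\mathbb P(\phi=0)\le2e^{-cN\log^3N}+e^{-cN\log^2N}.$$

A grid of spacing $N^{-3}$ in $\mathcal B$ has $e^{O(N\log N)}$ points, so w.h.p. $\phi>0$ at all of them.

W.h.p. we also have $\max_j\|A_j\|\le C$. Passing from any $\theta$ to a nearest grid point then changes $\varrho(\theta)$ by $O(pN^{-3})$ and the Hessian by $O(p^2N^{-3})$ in operator norm. Lemma 9 completes the proof. ∎

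### C.2 Constructing Local Minima

*Proof of Theorem 3.* We may assume $\epsilon<\liminf\Lambda(\varrho_N)$. Throughout, $\mathfrak c$, $a_j$, $\mathsf U$, and $\widehat H$ are defined using the target $\varrho_N$. Put $\eta=1/\log N$.

**Step 1: Codes and stages.** Use the alphabet $\{iN^{-0.02}:0\le i<\lfloor N^{0.01}\rfloor\}$ of angles. A greedy choice gives a code of length $m$ and minimum Hamming distance at least $m/2$, with at least

$$\big(\lfloor N^{0.01}\rfloor^{1/2}/2\big)^m\ge N^{m/300}$$

words. For a word $\omega$, let $S_\omega$ be the product of $m$ consecutive gates at those angles. By Eq. (5), Lemma 11 applies to $S_{\omega'}S_\omega^{-1}$ whenever $\omega\ne\omega'$ and $m\ge N^{0.4}$.

Let $b=\lfloor\sqrt N\rfloor$ and $m_0=\lceil b/\sqrt{\log N}\rceil$. Starting from gate 1, divide the circuit into *stages*. Each has $m_0$ steering gates followed by $b$ idle gates, whose angles are zero. Use as many stages as possible while leaving at least $p/\sqrt{\log N}$ gates for a final steering block. There are $O(\sqrt N)$ stages and $(1-o(1))p$ idle gates.

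We choose the steering angles in order. Condition on the earlier stages, and let $V$ be their product. The later generators conjugated by $V$, together with $Vh$, have their original joint law. So each stage can be analyzed as if it came first.

We will use Chebyshev's inequality in the following form. If $M$ events each have probability $v$, and each pairwise intersection has probability at most $(1+\zeta)v^2$, then none occurs with probability at most $1/(Mv)+\zeta$.

**Step 2: Making the gradient small.** Call a word successful for a stage if $|a_j|\le\eta$ at all its idle gates. Its success probability is

$$v_0=\mathbb P(|\mathcal N(0,I_{d_0})|\le\eta)^b=e^{-O(b\log\log N)}.$$

Take two distinct words and condition on the steering generators. The pairs $(a_j,a_j')$ at the idle gates are independent Gaussian pairs. Their cross-covariance $\Gamma$ is the compression to $\mathfrak c$ of $\operatorname{Ad}_W$, where $W=S_{\omega'}S_\omega^{-1}$.

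Given $a_j$, the covariance of $a_j'$ is at least $(1-\|\Gamma\|^2)I$. Anderson's inequality and rescaling bound the joint success probability by $v_0^2(1-\|\Gamma\|^2)^{-d_0b/2}$. It is also at most $v_0$.

For Haar $W$, each entry of $\Gamma$ is $2$-Lipschitz. Each has mean zero because $\mathfrak g$ is semisimple. Hence $\mathbb P(\|\Gamma\|>t)\le Ce^{-cNt^2}$. Split according to whether $\|\Gamma\|\le1/2$ and apply Lemma 11. The joint success probability divided by $v_0^2$ is then at most

$$1+O(b/N)+\frac{Ce^{-cN}+e^{-m_0\sqrt N}}{v_0}=1+O(N^{-1/2}).$$

Retain a fixed set of $M_0=\lceil N/v_0\rceil$ words. The code is large enough because $m_0\log N\gg b\log\log N$. Choose the first successful word. If there is none, declare the stage failed and set its angles to zero. A stage fails with probability $O(N^{-1/2})$, so w.h.p. at most $N^{1/4}$ stages fail.

**Step 3: Reaching the target.** Let $v(t)$ be the probability that a Haar-random state is within $t$ of $\varrho_N$. The orbit is homogeneous and is a Lipschitz image of a bounded set in dimension $O(N)$. A covering argument gives $v(\eta)\ge(\eta/C)^{CN}$.

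Divide $[\eta,2\eta]$ into $N^2$ equal intervals. Across one of them, $v$ grows by a factor of at most $v(\eta)^{-1/N^2}=1+o(1)$. Let $\eta'$ be its left endpoint, and put $v_1=v(\eta')$.

Call a word for the final block successful if $\|\varrho(\theta)-\varrho_N\|\le\eta'$. This has probability $v_1$. The outputs of two distinct words have the form $\varrho$ and $W\varrho W^\dagger$, where $\varrho$ is Haar random and independent of $W$. If the block has length $m$, Lemma 11 bounds their joint success probability by

$$v_1v(\eta'+2N^{-10})+e^{-m\sqrt N}=(1+o(1))v_1^2.$$

Retain a fixed set of $M_1=\lceil N/v_1\rceil$ words, which is possible because $m\log N\gg N\log\log N$. W.h.p. one succeeds. Let $\theta^*$ be the selected angles.

This step did not use the sign of $\Lambda$. Applied to a state supported on the lowest eigenvectors, it proves that $\min_{[-1,1]^p}\ell\to0$.

**Step 4: The selection preserves the Hessian bound.** A *pattern* specifies either a retained word or failure for each stage, with at most $N^{1/4}$ failures, and a retained word for the final block. Call it *realized* if all its specified words succeed. W.h.p. the selection above is a realized pattern.

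The expected number of realized patterns is at most

$$(1+M_0v_0)^{O(\sqrt N)}M_1v_1=e^{O(\sqrt N\log N)}.\tag{12}$$

Each pattern determines a nonrandom $\theta$. For it, the vectors $a_j$, the matrix $\mathsf U$, and $\varrho(\theta)$ are independent. Conditioning on realization therefore leaves the laws of $\mathsf U$ and of the unconstrained $a_j$ unchanged. There are $O(p/\sqrt{\log N})$ unconstrained indices.

A chi-square tail bound and Lemma 10(1) show that, except with conditional probability $e^{-cN/\sqrt{\log N}}$,

$$\Delta\le C(\log N)^{-1/4},\qquad\|\mathsf U\|\le C,\qquad\widehat H\succeq(\Lambda(\varrho_N)-\epsilon/2)I.\tag{13}$$

By Eq. (12), w.h.p. these bounds hold for every realized pattern.

**Step 5: Finding an exact minimum.** There are $e^{O(N\log\log N)}$ patterns in total. For each, apply Lemma 12 to orthonormal eigenbases of the ranges of $\varrho(\theta)$ and $\varrho(\theta)-\varrho_N$. These are at most $3k$ vectors, and they are independent of the $B_j$. By a union bound, w.h.p. the lemma holds for all of them and for all patterns.

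The function $\ell_\varrho$ is linear in $\varrho$. So replacing $\varrho_N$ by $\varrho(\theta^*)$ changes its gradient and Hessian by $O(\eta\nu^3)$. Eqs. (8) and (13) give

$$|\nabla\ell(\theta^*)|\le C(\log N)^{-1/4},\qquad\nabla^2\ell(\theta^*)\succeq(\Lambda(\varrho_N)-\epsilon/2-o(1))I.$$

On the ball of radius $(\log N)^{-1/8}$ about $\theta^*$, the third derivative of $\ell$ is $O(\nu^3)$. The Hessian and the output state both change by $o(1)$ there, so $\ell$ is strongly convex on the ball.

On its boundary, $\ell$ exceeds $\ell(\theta^*)$ by at least

$$c(\log N)^{-1/4}-C(\log N)^{-3/8}>0.$$

The minimizer over the ball is therefore a strict local minimum with the required properties.

**Step 6: Counting.** Let $\mathcal I$ be the fixed set of idle indices. By Eq. (5), the construction can start from any $\theta^0\in[-\frac12,\frac12]^{\mathcal I}$ in place of zero, with the same success probability. It gives a minimum in $[-1,1]^p$ whose $\mathcal I$-coordinates are within Euclidean distance one of $\theta^0$.

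By Fubini's theorem and Markov's inequality, w.h.p. this succeeds for at least half of the cube by volume. A unit ball in $\mathbb R^{\mathcal I}$ has volume $p^{-(1/2-o(1))p}$, which gives the stated count. ∎

## D The Spectral Edge of the Reduced Hessian

We prove Lemma 10. By compactness and Lemma 9, it suffices to consider a sequence of states whose data converge. Below, $q$, $s_*$, and $\Lambda$ refer to the limiting data, and $(P,\Omega)$ is initially the pair in Eq. (9).

The eigenvalues of $\bar O^\alpha$ lie in $[0,1]$ and interlace those of $O^\alpha$. Hence $N^{-1}\operatorname{tr}K(s)\to q(s)$ for $s\in\mathbb C^-\cup[0,s_*)$.

### D.1 Lower Bound

Fix $z<\Lambda$. Choose $s_0<s_*$ and $\delta>0$ so that, with $\kappa=\tau/s_0+\delta$,

$$q(s_0)-z>\kappa+3\delta.$$

For large $N$, the value $s_0$ is admissible. We eliminate the indices of $\widehat H-zI$ in order while decreasing $s$ from $s_0$. We track

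$$X=N^{-1}\operatorname{tr}K-z-\tfrac14nN^{-1/3},$$

where $K$ is computed from the current $(P,s)$ and $n$ counts corrections. There are two kinds of move.

- **Correction.** If $\lambda_{\min}(K)<-N^{2/3}$, decrease $s$ by $N^{-2/3}$ and increase $n$ by one.
- **Elimination.** Otherwise, decrease $s$ by $1/(\kappa N)$ and reveal the next $u_j$. If $d\ge\kappa+\delta$ in Eq. (11), replace $P$ by $P_+$. If not, abort.

We stop after an abort, after $p$ eliminations, or when $X<\kappa+2\delta$.

*The moves are well defined.* Decreasing $s$ preserves admissibility. By Lemma 8(5), so does every accepted elimination, and its pivot is positive. Thus $P$ only decreases, and $K\preceq P\preceq CI$. It follows that $X\le C_0$ for a constant $C_0$, and that $n=O(N^{1/3})$ until we stop. The total decrease of $s$ is at most

$$p/(\kappa N)+O(N^{-1/3})<s_0.$$

*A correction does not decrease $X$.* As $s$ decreases, $K$ increases, and its trace grows at rate $\|K+\Omega\|_F^2\ge\lambda_{\min}(K)^2$. If $\lambda_{\min}(K)\le-\frac12N^{2/3}$ throughout the move, the trace gains at least $\frac14N^{2/3}$. Otherwise the smallest eigenvalue alone gains at least $\frac12N^{2/3}$.

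*An elimination does not decrease $X$ in conditional expectation.* During the shift, $\|Z\|=O(N^{2/3})$ and

$$\big|\partial_s\|Z\|_F\big|\le\|\partial_sK\|_F\le\|Z\|\,\|Z\|_F.$$

So $S=N^{-1}\|Z\|_F^2$ changes by a factor $1+o(1)$. The shift raises $X$ by $(1-o(1))S/(\kappa N)$, with $S$ evaluated after the shift. Since $\mathbb E|Zu_j|^2=S$, Eq. (11) shows that the expected loss in the update is at most $S/((\kappa+\delta)N)$.

*Aborts are unlikely.* When $u_j$ is revealed, the conditional mean of $d$ is $N^{-1}\operatorname{tr}K-z\ge\kappa+2\delta$. Together with $K\preceq CI$, this bounds the trace norm of $K$ by $CN$. Hence $\|K\|_F^2\le CN^{5/3}$. The Hanson–Wright inequality bounds the abort probability at each step by $Ce^{-cN^{1/3}}$.

Thus $X$ is a submartingale with a bounded number of steps. It starts above $\kappa+3\delta$ and is bounded above by $C_0$. Optional stopping gives

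$$\mathbb P(X_{\rm end}\ge\kappa+2\delta)\ge\delta/C_0.$$

With probability at least $\delta/C_0-o(1)$, all $p$ pivots are therefore positive, and $\widehat H\succ zI$.

By Eq. (7), $\lambda_{\min}(\widehat H)$ is $O(N^{-1/2})$-Lipschitz in the standard Gaussian matrix $\sqrt N\,\mathsf U$ on the set $\|\mathsf U\|\le C$. Take $z=\Lambda-\epsilon/2$. Gaussian concentration now proves Lemma 10(1). ∎

### D.2 Upper Bound

Fix $z_1>\Lambda$, and choose $z\ne0$ with $\Lambda<z<z_1$. Suppose, for a contradiction, that along a subsequence $\widehat H$ has fewer than $\log^5N$ eigenvalues below $z_1$ with probability bounded away from zero.

**A limiting equation.** Eliminate all indices of $\widehat H-zI$ in order, whatever the signs of the pivots. The pivots are almost surely nonzero because $z\ne0$. Let $P^{(i)}$ and $K^{(i)}$ be the matrices after $i$ steps.

Let $\Theta$ project onto the blocks in Eq. (9) that belong to the $\lceil\frac12\log^6N\rceil$ lowest eigenvalues of each $\bar O^\alpha$. Define

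$$q^{(i)}(s)=\frac{\operatorname{tr}K^{(i)}(s)}N,\qquad\tilde q^{(i)}(s)=\frac{\operatorname{tr}\Theta K^{(i)}(s)}{\operatorname{tr}\Theta}.$$

By Assumption 1(4) and interlacing, $\tilde q^{(0)}$ converges on $\mathbb C^-$ to a positive multiple $\tilde q$ of $\partial_s\log\prod_\alpha J_0^\alpha$. If $s_*$ is finite, then $\tilde q$ has a pole there.

Fix $s\in\mathbb C^-$. Lemma 8(4) bounds the matrices in Eq. (11) and gives $|q^{(i)}|^2\le C\operatorname{Im}q^{(i)}$. In particular, $|q^{(i)}-z|\ge c$.

The vector $u_{i+1}$ is independent of $P^{(i)}$, and $\operatorname{tr}\Theta\gg\log N$. Apply the Hanson–Wright inequality to the numerator and denominator in Eq. (11), and use $ZZ^\top=-\partial_sK$. For both $f=q$ and $f=\tilde q$, we obtain

$$N\big(f^{(i+1)}-f^{(i)}\big)=\frac{\partial_sf^{(i)}}{q^{(i)}-z}+o(1),\tag{14}$$

where the error tends to zero in probability, uniformly in $i$.

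By a diagonal argument, choose a sequence of outcomes with nonzero pivots on which:

- fewer than $\log^5N$ eigenvalues of $\widehat H$ lie below $z_1$;
- $\|\mathsf U\|\le C$ and $p^{-1}\operatorname{tr}\widehat H\to q(0)$;
- Eq. (14) holds on a countable dense subset of $\mathbb C^-$.

The theorems of Montel and Arzelà–Ascoli give subsequential limits $q_t,\tilde q_t$ as $i/N\to t\in[0,\tau]$. They are holomorphic in $s$ and satisfy

$$\partial_tq_t=\frac{\partial_sq_t}{q_t-z},\qquad\partial_t\tilde q_t=\frac{\partial_s\tilde q_t}{q_t-z}.$$

Both functions are constant along solutions of $\dot s=-1/(q_t(s)-z)$, so these solutions are straight lines. Followed backwards in time, they stay in $\mathbb C^-$, because $\operatorname{Im}q_t\ge0$. Thus

$$q_t=q\circ\omega_t,\qquad\tilde q_t=\tilde q\circ\omega_t,\qquad\omega_t(s)=s+\frac t{q_t(s)-z}.\tag{15}$$

**Continuation to zero.** Let $\widehat H_i$ be the leading $i\times i$ block of $\widehat H$, and put $Y_i=(P+\Omega)(u_1,\dots,u_i)$. Performing the first $i$ eliminations at once gives

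$$P^{(i)}=P-Y_i(\widehat H_i-zI)^{-1}Y_i^\top.$$

By interlacing, all but $\log^5N$ eigenvalues of $\widehat H_i-zI$ are at least $z_1-z$. So $P^{(i)}$ differs from a uniformly bounded symmetric matrix by rank at most $\log^5N$.

Replace $P^{(i)}$ by that bounded matrix. For $s\in\mathbb C^-$, this changes $K^{(i)}(s)$ by a bounded matrix of rank at most $\log^5N=o(\operatorname{tr}\Theta)$. Neither limit changes.

By Lemma 8(3) and Vitali's theorem, $q_t$ and $\tilde q_t$ extend holomorphically to a fixed disc about zero, with a uniform bound. They are real on its real diameter, and $q_t'(0)\le0$. The same theorem shows that

$$m_t=q_t(0)-z$$

is continuous in $t$.

Since $\|\widehat H\|_F=O(\sqrt N)$, the exceptional eigenvalues contribute $o(p)$ to $\operatorname{tr}\widehat H$. Hence $q(0)\ge z_1$ and $m_0>0$.

**The contradiction.** Let $t_0$ be the first zero of $m_t$, or $\tau$ if there is none. For $t<t_0$, put $s_t=t/m_t=\omega_t(0)$.

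The map $\omega_t$ is holomorphic near zero, is real on the real axis, and has $\omega_t'(0)\ge1$. It maps a lower half-neighborhood of zero onto one of $s_t$. By Eq. (15), $\tilde q$ is bounded there, so $s_t\ne s_*$. The function $s_t$ is continuous and starts at zero, so $s_t<s_*$ for every $t<t_0$.

Letting $s\to0$ in Eq. (15) gives $q(s_t)=z+m_t$. For $0<t<t_0$, it follows that

$$\Lambda\ge q(s_t)-\frac\tau{s_t}=z-\frac{(\tau-t)m_t}t.$$

As $t\uparrow t_0$, either $\tau-t$ or $m_t$ tends to zero. Thus $\Lambda\ge z$, a contradiction. This proves Lemma 10(2). ∎

## E Mixing and Smoothness Lemmas

*Proof of Lemma 11.* Start with a path $g(t)$, $0\le t\le1$, from the identity to a Haar element, with speed at most $CN$. We update this path once for each factor of $W$, from right to left.

Given the current path, put $X=\dot gg^{-1}$ and solve $\dot f=\frac12Xf$ with $f(0)=I$. For the next factor $e^{\delta B}$, set $S=fe^{\delta B}f^{-1}$ and replace $g$ by $Sg$. The new velocity is

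$$X_+=\tfrac12(X+SXS^{-1}),\qquad|X_+|^2=|X|^2-\tfrac14|X-SXS^{-1}|^2.$$

For fixed $t$, conditionally on the past, $S(t)$ has the law of $e^{\delta B}$. So the endpoint $g(1)$ stays Haar distributed, while $g(0)$ becomes $W$.

For a fixed unit vector $X\in\mathfrak g$, the classical Killing form formulas give

$$\mathbb E|[B,X]|^2=-\operatorname{tr}(\operatorname{ad}_X^2)\ge c.$$

The map $B\mapsto|[B,X]|$ is $2N^{-1/2}$-Lipschitz. Except with probability $e^{-cN}$, we therefore have both $|[B,X]|\ge c$ and $\|B\|\le C$. Since $\delta=o(1)$, on this event

$$|X-e^{\delta B}Xe^{-\delta B}|\ge\tfrac12|\delta|\,|[B,X]|.$$

No update increases the speed. An update with $|\delta|\ge N^{-0.02}$ multiplies the expectation of its $N$th power by at most

$$(1-c\delta^2)^{N/2}+e^{-cN}\le e^{-cN^{0.96}}.$$

By Jensen's inequality, the final length $\mathcal L$ satisfies $\mathbb E\mathcal L^N\le(CN)^Ne^{-cmN^{0.96}}$. The length bounds the operator-norm distance between the endpoints. Since $m\ge N^{0.4}$, Markov's inequality gives the claim. ∎

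*Proof of Lemma 12.* Complexify the underlying real vector space and extend $\Psi(x)=W(x)v$ holomorphically to $\mathbb C^p$. For one generator $B$, the matrix $iB$ is Hermitian. Let $v'$ be a complex unit vector, let $\zeta\in\mathbb C$, and put $y=\operatorname{Im}\zeta$.

Hoeffding's lemma, applied to the spectral measure of $iB$ in $v'$, gives

$$\log|e^{\zeta B}v'|^2\le2y\,v'^*(iB)v'+2y^2\|B\|^2.$$

Here $v'^*(iB)v'$ is a centered Gaussian of variance at most $1/N$. The norm tail bound gives $\mathbb Ee^{t\|B\|^2}\le e^{Ct}$ for $0\le t\le cN$. With $n=\nu N$, the Cauchy–Schwarz inequality yields

$$\mathbb E|e^{\zeta B}v'|^{2n}\le e^{Cn\nu y^2}\qquad\text{for }|y|\le r_0=c\nu^{-1/2}.$$

Each generator in $\Psi$ is independent of the vector on which it acts. Iterating gives $\mathbb E|\Psi(z)|^{2n}\le e^{Cn}$ for all $|z|\le r_0$.

The function $|\Psi|^{2n}$ is subharmonic. Its supremum over $|z|\le r_0/2$ is therefore at most $4^p$ times its average over $|z|\le r_0$. By Markov's inequality, $\sup_{|z|\le r_0/2}|\Psi(z)|\le C$ except with probability $e^{-n}$. Cauchy's estimates then bound the first three derivatives by $C\nu^{3/2}$ on $|x|\le r_0/4$. ∎
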